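# TRUST-REGION METHODS WITHOUT DERIVATIVES: A SHORT PROOF OF WORST CASE COMPLEXITY UNDER A NON-EXPANDING CRITICALITY STEP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Garmanjani, Júdice, and Vicente bounded the effort that a general derivative-free trust-region method needs to find a point with small gradient. Their objective is bounded below and has a Lipschitz gradient, and their models have bounded Hessians and can be made fully linear. We prove their bound with one telescoping inequality, stopped when the radius first falls below a threshold. Model accuracy is used at that iteration only. The bound is the same for a quadratic forcing term and better for all other powers.

The proof requires that the criticality step never enlarge the radius. The original proof also uses this property, although the algorithm in the original preprint does not enforce it. We show that the theorem is false without it, and that it survives up to a logarithm if accepted steps must give sufficient decrease. The short proof also covers smoothing, under bounds uniform in the smoothing parameter, and convex composite functions with affine models.

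**Keywords:** Trust-region methods, derivative-free optimization, worst case complexity, potential function.

**AMS Subject Classification (2020):** 90C30, 90C56.

## 1. Introduction

**1.1. Trust-region methods for DFO.** In derivative-free optimization (DFO), the trust-region radius both limits the step and sets the accuracy of the model. The framework of Conn, Scheinberg, and Vicente [6] asks for an accurate, or fully linear, model only when the radius is to be reduced. It also allows steps with simple decrease, and it has a criticality step that shrinks the radius when the model gradient is small. This flexibility produces many kinds of iterations, all of which a complexity analysis has to count.

**1.2. Worst case complexity in DFO.** The worst case complexity (WCC) of this framework was studied by Garmanjani, Júdice, and Vicente [7], who added a forcing term $c_1\Delta_k^p$ to the acceptance test. Their main result [7, Theorem 3.4 and Corollary 3.1] is that a gradient of norm at most $\epsilon$ is found within

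$$\mathcal O\big((L\sqrt n/\epsilon)^{\alpha}\big),\qquad \alpha=\frac{\max(p,2)}{\min(p-1,1)},\tag{1}$$

iterations, and $\mathcal O(n)$ times as many function evaluations. Here $n$ is the dimension and $L$ is a Lipschitz constant of the gradient. The proof shows that the radii tend to zero, bounds them from below while the gradient is large, and counts six types of iterations, with a separate estimate for an initial phase.

The simplest analyses we know are those of Chaudhry and Scheinberg [3, Section 2] and Chaudhry, Scheinberg, and Sun [4, Section 2]. They treat methods with no criticality step, simple-decrease acceptance, or forcing term. Each uses two estimates on a single iteration, followed by three lemmas: a lower bound on the radius, a count of successful iterations, and a count of unsuccessful ones.

Another approach, from stochastic optimization, uses the potential $\nu f(x_k)+(1-\nu)\Delta_k^2$ together with control of the radius from below [1, 5]; see also [11, Section 7]. The bound on $\sum_k\Delta_k^2$ in [8] is closely related.

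**1.3. The contribution of this paper.** We keep the two standard estimates on a single iteration and replace the three lemmas by one telescoping inequality. We fix $\delta>0$ and wait until the radius first falls below $\delta$. Before then the radii are at least $\delta$ by definition, so no lower bound has to be proved. A potential that is linear in the radius bounds the waiting time, for all $p$ at once. The gradient is small at the last iteration, because that iteration reduces the radius. The argument handles the general framework and sharpens (1) when $p\ne2$.

The ingredients have precedents. Adding a function of the radius to $f$ is the idea of [1, 5]. Using the step size as a stopping test is familiar in direct search [9, 10], and [7, Theorem 4.4] counts the inner iterations of a smoothing method in this way. Our contribution is to combine this stopping rule with a linear potential weighted according to $\delta$.

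One correction is needed. The proof of [7, Theorem 3.3] uses $\Delta_{k+1}\le\Delta_k$ at critical iterations, but the printed algorithm does not guarantee it. We enforce it by capping the radius, as the criticality step of [6] does. Without the cap, (1) is false. All references to [7] concern the preprint, which we have not compared with the journal version.

Section 2 recalls fully linear models, and Section 3 contains the whole proof of the main result. Sections 4 and 5 apply it to non-smooth problems. Section 6 treats the uncapped method, and Section 7 concludes.

Norms are Euclidean unless indicated, and $B(x;\Delta)$ is a closed ball. Constants hidden in $\mathcal O(\cdot)$ may depend on the algorithmic parameters, the model Hessian bound, and the initial optimality gap, but not on $n$, $L$, or $\epsilon$.

## 2. Fully linear models

Fix $x_0\in\mathbb R^n$ and $\Delta_{max}>0$. Let $\Omega$ be the union of the balls $B(x;\Delta_{max})$ over all $x$ with $f(x)\le f(x_0)$.

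**Assumption 2.1.** *On an open set containing $\Omega$, the function $f$ has a Lipschitz gradient with constant $L$, which we take to be at least $1$.*

**Definition 2.1.** *Given constants $\kappa_{ef},\kappa_{eg}>0$, a model $m$ is fully linear on $B(x;\Delta)$ if, for all $y$ in this ball,*

$$\|\nabla f(y)-\nabla m(y)\|\le\kappa_{eg}\Delta,\qquad |f(y)-m(y)|\le\kappa_{ef}\Delta^2 .$$

As in [7], a model-improvement algorithm is available. In a uniformly bounded number of steps, it either certifies that a model is fully linear on a given ball or produces one that is.

At an iterate $x_k$ with radius $\Delta_k$, the model is

$$m_k(x_k+s)=f_k+g_k^\top s+\tfrac12s^\top H_ks.$$

We call $m_k$ *certified* if it has been certified, or built to be, fully linear on a ball $B(x_k;t)$ with $t\le\Delta_k$. Allowing $t<\Delta_k$ expresses the convention of [7] that the model leaving the criticality step counts as fully linear. The only accuracy we use is that a certified model satisfies

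$$\|\nabla f(x_k)-g_k\|\le\kappa_{eg}\Delta_k.\tag{2}$$

## 3. WCC in the smooth case

**3.1. The algorithm.** The following is [7, Algorithm 3.1], with the outer minimum in (3) added. The two methods agree on every run in which no critical iteration enlarges the radius.

**Algorithm 3.1.**

**Initialization:** Choose $x_0$, $m_0$, and $\Delta_0\in(0,\Delta_{max}]$. The parameters satisfy $0\le\eta_0\le\eta_1<1$, $\eta_1>0$, $0<\gamma<1<\gamma_{inc}$, $0<\beta<\lambda$, $\kappa_{fcd}\in(0,1]$, $c_1\ge0$, and $p>1$. For $k=0,1,\dots$, do the following.

**Step 1 (criticality):** If $\Delta_k>\lambda\|g_k\|$, the iteration is *critical*. In that case keep $x_{k+1}=x_k$, build $m_{k+1}$ fully linear on $B(x_k;\gamma\Delta_k)$, set

$$\Delta_{k+1}=\min\big\{\Delta_k,\ \max\{\gamma\Delta_k,\beta\|g_{k+1}\|\}\big\},\tag{3}$$

and skip Steps 2–5.

**Step 2 (trial step):** Find $s_k$ with $\|s_k\|\le\Delta_k$ and

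$$\mathrm{pred}_k:=m_k(x_k)-m_k(x_k+s_k)\ge\frac{\kappa_{fcd}}2\|g_k\|\min\Big\{\frac{\|g_k\|}{\|H_k\|},\Delta_k\Big\}.\tag{4}$$

**Step 3 (acceptance):** Let $\mathrm{ared}_k=f(x_k)-f(x_k+s_k)$ and $\rho_k=(\mathrm{ared}_k-c_1\Delta_k^p)/\mathrm{pred}_k$. If $\rho_k\ge\eta_1$, the iteration is *successful*. Otherwise, try to certify $m_k$. If the iteration is successful, or if $\rho_k\ge\eta_0$ and $m_k$ is certified, set $x_{k+1}=x_k+s_k$ and choose any new model. In the remaining cases keep $x_{k+1}=x_k$.

**Step 4 (model improvement):** If the step was rejected, keep the model if it is certified and improve it if it is not. In the latter case the iteration is *model-improving*.

**Step 5 (radius):** After a successful iteration, choose $\Delta_{k+1}\in[\Delta_k,\min\{\gamma_{inc}\Delta_k,\Delta_{max}\}]$. After a model-improving one, set $\Delta_{k+1}=\Delta_k$. Otherwise set $\Delta_{k+1}=\gamma\Delta_k$.

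We use the accounting of [7]: a series of consecutive model-improving iterations counts as one, and each iteration costs $\mathcal O(n)$ function evaluations. Note that $f(x_k)$ never increases and that $\Delta_{k+1}\ge\gamma\Delta_k$ always.

Call an iteration *productive* if it is successful or if $\Delta_{k+1}=\gamma\Delta_k$.

**Lemma 3.1.** *Among any three consecutive iterations, at least one is productive.*

*Proof:* An unproductive critical iteration has $\gamma\Delta_k<\Delta_{k+1}\le\beta\|g_{k+1}\|$. The next iteration is then non-critical and has a certified model, so it is productive. The other unproductive iterations are model-improving, and no two of those are consecutive. ∎

**3.2. Global convergence.** We make the same assumptions as [7].

**Assumption 3.1.** *The function $f$ is bounded below by $f_{low}$.*

**Assumption 3.2.** *There is $\kappa_{bhm}>0$ such that $\|H_k\|\le\kappa_{bhm}$ for all $k$.*

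Put $\theta=\frac{\kappa_{fcd}}2\min\{1,1/(\lambda\kappa_{bhm})\}$ and $\kappa=\kappa_{eg}+L+\kappa_{bhm}$. Then

$$\mathrm{pred}_k\ge\theta\|g_k\|\Delta_k\qquad\text{if $k$ is non-critical,}\tag{5}$$

$$\|\nabla f(x_k)\|\le\|g_k\|+\kappa\Delta_k\qquad\text{if $m_k$ is certified,}\tag{6}$$

$$\mathrm{pred}_k-\mathrm{ared}_k\le\kappa\Delta_k^2\qquad\text{if both conditions hold.}\tag{7}$$

Indeed, (5) is (4) combined with $\|g_k\|\ge\Delta_k/\lambda$, and (6) follows from (2). The left side of (7) equals

$$\big[f(x_k+s_k)-f(x_k)-\nabla f(x_k)^\top s_k\big]+(\nabla f(x_k)-g_k)^\top s_k-\tfrac12s_k^\top H_ks_k,$$

which is at most $(L/2+\kappa_{eg}+\kappa_{bhm}/2)\Delta_k^2$.

Define

$$\psi(t)=\frac{\eta_1\theta}{\lambda}\,t+c_1t^{p-1},\qquad C_1=\kappa+\frac1\beta+\frac{\kappa}{(1-\eta_1)\theta},\qquad C_2=\frac{c_1}{(1-\eta_1)\theta}.$$

**Theorem 3.1.** *Let Assumptions 2.1, 3.1, and 3.2 hold, and let $0<\delta\le\Delta_0$. Algorithm 3.1 has a first iteration $K$ with $\Delta_{K+1}<\delta$, and*

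$$K+1\le\frac3{1-\gamma}\left(\frac{\Delta_0}\delta+\frac{\gamma_{inc}(f(x_0)-f_{low})}{\delta\,\psi(\delta)}\right),\tag{8}$$

$$\|\nabla f(x_K)\|\le C_1(\delta/\gamma)+C_2(\delta/\gamma)^{p-1}.\tag{9}$$

*Proof:* Let

$$\Phi_k=\Delta_k+\frac{\gamma_{inc}}{\psi(\delta)}\,\big(f(x_k)-f_{low}\big).$$

Suppose that $\Delta_0,\dots,\Delta_N\ge\delta$, and let $k<N$. If $k$ is successful, then (5) and $\|g_k\|\ge\Delta_k/\lambda$ give

$$\mathrm{ared}_k\ge\eta_1\mathrm{pred}_k+c_1\Delta_k^p\ge\Delta_k\psi(\Delta_k)\ge\Delta_k\psi(\delta).$$

The second term of $\Phi$ therefore falls by at least $\gamma_{inc}\Delta_k\ge\Delta_{k+1}$, so $\Phi_{k+1}\le\Phi_k-\Delta_k$. At any other iteration neither term grows, and if the iteration is productive, the first falls by $(1-\gamma)\Delta_k$. By Lemma 3.1,

$$\delta\le\Phi_N\le\Phi_0-(1-\gamma)\,\delta\,\lfloor N/3\rfloor .$$

Hence $N+1\le3\Phi_0/((1-\gamma)\delta)$. Thus $K$ exists, and taking $N=K$ gives (8).

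Iteration $K$ reduces the radius, and $\Delta_K<\delta/\gamma$. If it is critical, then $x_{K+1}=x_K$ and $\beta\|g_{K+1}\|\le\Delta_{K+1}<\delta$, so (6) at $K+1$ gives (9). Otherwise $m_K$ is certified and $\rho_K<\eta_1$. By (5) and (7),

$$(1-\eta_1)\theta\|g_K\|\Delta_K\le(1-\eta_1)\mathrm{pred}_K<\mathrm{pred}_K-\mathrm{ared}_K+c_1\Delta_K^p\le\kappa\Delta_K^2+c_1\Delta_K^p.\tag{10}$$

Dividing by $(1-\eta_1)\theta\Delta_K$ and applying (6) gives (9). ∎

Since $\gamma^{K+1}\Delta_0<\delta$, the index $K$ tends to infinity as $\delta\downarrow0$. Thus (9) also shows that $\liminf_k\|\nabla f(x_k)\|=0$.

**3.3. Worst case complexity.** It remains to choose $\delta$. As in [7], the dimension enters through the model accuracy.

**Assumption 3.3.** *$\kappa_{eg}=\mathcal O(L\sqrt n)$.*

**Theorem 3.2.** *Let Assumptions 2.1 and 3.1–3.3 hold, and let $\epsilon\in(0,1)$. Algorithm 3.1 finds an iterate with $\|\nabla f(x_k)\|\le\epsilon$ within*

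$$\mathcal O\big(L^2n\,\epsilon^{-2}+\epsilon^{-p/(p-1)}\big)$$

*iterations. The second term can be dropped if $c_1=0$ or $p\ge2$. In particular, (1) holds for every $p>1$.*

*Proof:* Take

$$\delta=\min\Big\{\Delta_0,\ \frac{\gamma\epsilon}{2C_1},\ \gamma\Big(\frac\epsilon{2C_2}\Big)^{1/(p-1)}\Big\},$$

omitting the last entry if $c_1=0$. By (9), $\|\nabla f(x_K)\|\le\epsilon$. Since $\psi(\delta)\le\psi(\Delta_0)$, (8) gives

$$K+1=\mathcal O\left(\frac1{(\eta_1\theta/\lambda)\delta^2+c_1\delta^p}\right).$$

As $C_1=\mathcal O(L\sqrt n)$, the three possible values of $\delta$ give $\mathcal O(1)$, $\mathcal O(L^2n\epsilon^{-2})$, and $\mathcal O(\epsilon^{-p/(p-1)})$. Finally, $p/(p-1)\le2$ when $p\ge2$, and both $2$ and $p/(p-1)$ are always at most $\alpha$. ∎

Multiplying by the cost of an iteration gives the evaluation count.

**Corollary 3.1.** *Under the same assumptions, $\mathcal O(L^2n^2\epsilon^{-2}+n\epsilon^{-p/(p-1)})$ function evaluations suffice. If $c_1=0$ or $p\ge2$, then $\mathcal O(L^2n^2\epsilon^{-2})$ suffice.*

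This completes the proof of the main result.

## 4. Smoothing trust-region methods

Let $\tilde f(\cdot,\mu)$, $\mu>0$, be smooth approximations of a non-smooth function. Fix $\mu_0,c_2>0$, $\sigma\in(0,1)$, and $q>1$, and let $\mu_k=\sigma^k\mu_0$. Following [7, Section 4], outer iteration $k$ applies Algorithm 3.1 to $\tilde f(\cdot,\mu_k)$, starting from $x_k$ with radius $\Delta_0$. The run ends at the first iteration that takes the radius below $\delta_k=\min\{\Delta_0,c_2\mu_k^q\}$. The point at which that iteration began is $x_{k+1}$.

**Assumption 4.1.** *The runs satisfy Assumptions 2.1 and 3.1–3.3 with $L=\mathcal O(1/\mu_k)$. The implied constants, $\kappa_{bhm}$, and the gaps $\tilde f(x_k,\mu_k)-\inf\tilde f(\cdot,\mu_k)$ are bounded independently of $k$.*

The uniform bound on the gaps is also used, implicitly, in [7, Theorem 4.4].

**Theorem 4.1.** *Let Assumption 4.1 hold, with $c_1>0$ and $0<\xi<\min\{1,\mu_0\}$. Let $\bar k$ be the first index with $\mu_{\bar k+1}\le\xi$. Runs $0,\dots,\bar k$ take $\mathcal O(\xi^{-pq})$ inner iterations in total, and*

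$$\|\nabla\tilde f(x_{\bar k+1},\mu_{\bar k})\|=\mathcal O\big(\sqrt n\,\xi^{q-1}+\xi^{(p-1)q}\big).$$

*Proof:* By (8), run $k$ takes $\mathcal O(\delta_k^{-p})=\mathcal O(\mu_k^{-pq})$ iterations. These bounds grow geometrically, so their sum is $\mathcal O(\mu_{\bar k}^{-pq})$. Moreover, $\xi<\mu_{\bar k}\le\xi/\sigma$. The gradient estimate is (9) with $C_1=\mathcal O(\sqrt n/\mu_{\bar k})$. ∎

Take $p=3/2$, $q=2$, and $\xi$ a small multiple of $\epsilon/\sqrt n$. Then $\mathcal O(n^{5/2}\epsilon^{-3})$ evaluations bring both the smoothing parameter and the smoothed gradient below $\epsilon$. This is the bound at the end of [7, Section 4], without its logarithmic factor.

## 5. Trust-region methods for composite functions

Let $f=h(F)$, where $F:\mathbb R^n\to\mathbb R^\ell$ has Jacobian $J$.

**Assumption 5.1.** *The function $h$ is convex, bounded below, and $L_h$-Lipschitz for the maximum norm. Each component of $F$ has an $L$-Lipschitz gradient, $L\ge1$, on an open set containing $\Omega$.*

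We consider affine models $F(x_k)+J_ks$, called certified when every component is. The nonlinear models also admitted in [7, Section 5] are not covered here. The criticality measure is

$$\Psi(x)=h(F(x))-\min_{\|s\|\le1}h(F(x)+J(x)s).$$

Let $\Psi_k^m$ be the same expression at $x_k$, with $J_k$ in place of $J(x_k)$. In Algorithm 3.1, set $c_1=0$ and replace $\|g_k\|$ by $\Psi_k^m$. In Step 2, let $s_k$ minimize $h(F(x_k)+J_ks)$ over $\|s\|\le\Delta_k$, and let $\mathrm{pred}_k$ be the resulting decrease.

**Theorem 5.1.** *Under Assumptions 3.3 and 5.1, this method reaches $\Psi(x_k)\le\epsilon\in(0,1)$ within $\mathcal O(L^2n\epsilon^{-2})$ iterations and $\mathcal O(\ell L^2n^2\epsilon^{-2})$ evaluations of components of $F$. The hidden constants depend on $L_h$.*

*Proof:* It suffices to check (5)–(7), with $\Psi$ and $\Psi_k^m$ in place of the gradient norms. Scale a minimizer over the unit ball by $\min\{1,\Delta_k\}$. Convexity gives $\mathrm{pred}_k\ge\min\{1,\Delta_k\}\Psi_k^m$, as in [2]. This is (5) with $\theta=\min\{1,1/\Delta_{max}\}$.

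A certified model satisfies $\|(J(x_k)-J_k)s\|_\infty\le\kappa_{eg}\Delta_k\|s\|$ for all $s$. Hence $\Psi(x_k)\le\Psi_k^m+L_h\kappa_{eg}\Delta_k$, and

$$\mathrm{pred}_k-\mathrm{ared}_k=h(F(x_k+s_k))-h(F(x_k)+J_ks_k)\le L_h(\kappa_{eg}+L/2)\Delta_k^2 .$$

These are (6) and (7) with $\kappa=L_h(\kappa_{eg}+L)$. ∎

## 6. The role of the cap

We return to smooth functions. Since $\beta<\lambda$, the critical update printed in [7] can be written as

$$\Delta_{k+1}=\max\{\gamma\Delta_k,\beta\|g_{k+1}\|\}.\tag{11}$$

Two examples show that (1) fails for this rule. Both use $\gamma=1/2$, $\beta=1$, $\lambda=2$, $c_1=0$, and $p=2$. Their models are affine, agree with $f$ at the iterate, and are minimized exactly.

**Example 6.1 (cycling when $\eta_0=0$).** Let $f(x)=x^2$, $x_0=1$, and $\Delta_0=\Delta_{max}=2$. Start with the first-order Taylor model, which is fully linear. The step to $-1$ has $\rho_0=0$, so it is accepted and $\Delta_1=1$. Let $m_1$ interpolate $f$ at $\pm1$. It is constant, so iteration 1 is critical. If that iteration returns the Taylor model, (11) gives $\Delta_2=2$. This is the initial state reflected in the origin. Repeating these choices gives $|f'(x_k)|=2$ for all $k$.

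**Example 6.2 (an extra logarithm when $\eta_0>0$).** Take $\eta_0=\eta_1=1/2$, $\gamma_{inc}=4$, and $\Delta_0=\Delta_{max}=1$. For $j\ge2$, let $n=4^j$, $d=2^{-j}$, and $\kappa_{ef}=\kappa_{eg}=\frac32\sqrt n$. Start from $x_0=2e_1$ with

$$f(x)=e_1^\top x+\tfrac12\min\{e_1^\top x,0\}^2,$$

so that $L=1$. While $e_1^\top x_k\ge1$, a model with gradient $g$ is fully linear at radius $t\le1$ exactly when $\|g-e_1\|\le3t/(2d)$. The following cycle is therefore admissible.

1. With $g=-e_1$, a sequence of $j$ rejected steps reduces the radius from $1$ to $d$.
2. The model is no longer fully linear. A model-improving iteration returns $g=d^2e_1+d\sqrt{1-d^2}\,e_2$, which has norm $d$.
3. The step $-g$ has $\mathrm{ared}=\mathrm{pred}=d^2$. The radius becomes $4d$, and the next model is chosen constant.
4. A critical iteration returns $g=-e_1$, which is fully linear at radius $2d$. Rule (11) resets the radius to $1$.

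Each cycle lowers $e_1^\top x_k$ by $1/n$. Thus $\|\nabla f(x_k)\|=1$ for at least $n\log_4n$ iterations, whereas (1) with $\epsilon=1/2$ is $\mathcal O(n)$.

Outside the case $\eta_0=c_1=0$, this logarithm is all that is lost.

**Theorem 6.1.** *Replace (3) by (11), and suppose, as in [7], that all radii are at most $\Delta_{max}$. Let the assumptions of Theorem 3.2 hold, with $\eta_0+c_1>0$, and put $T=(L\sqrt n/\epsilon)^\alpha$. An iterate with $\|\nabla f(x_k)\|\le\epsilon$ is found within $\mathcal O((1+\log(L\sqrt n))\,T)$ iterations and $\mathcal O((n+\log L)\,T)$ evaluations.*

*Proof:* Take

$$\delta=\min\big\{\Delta_0,\ \gamma\,(\epsilon/(C_1+C_2))^{1/\min(p-1,1)}\big\}<\gamma .$$

The proof of (9) is unchanged, and its right side is at most $\epsilon$. Define $\psi$ and $\Phi$ with $\eta_0$ in place of $\eta_1$. Then $\psi(\delta)>0$, and every accepted step $i$ lowers $f$ by at least $\Delta_i\psi(\Delta_i)$.

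Suppose a critical iteration $k$ with $\Delta_k\ge\delta$ enlarges the radius, necessarily to $\beta\|g_{k+1}\|$. Merge it with the following iterations, up to and including the first that accepts a step or brings the radius to at most $\Delta_k$. These following iterations are non-critical, use the certified model $m_{k+1}$, and begin with radii greater than $\Delta_k$.

If the block ends by accepting a step $i$, the second term of $\Phi$ falls by at least $\gamma_{inc}\Delta_i\ge\Delta_{i+1}$. Hence $\Phi_{i+1}\le\Phi_k-\Delta_k$, as for a successful iteration. Otherwise the block leaves $x_k$ unchanged and ends with a radius in $(\gamma\Delta_k,\Delta_k]$. Then $\Phi$ has not grown, and the next iteration is non-critical with a certified model, hence productive. Lemma 3.1 and (8) therefore hold when blocks count as single iterations, those of the first kind being productive. This count is $\mathcal O(\delta^{-\max(p,2)})=\mathcal O(T)$.

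It remains to bound the length of a block. A rejected step $i$ in it has $\Delta_i=\gamma^{i-k-1}\beta\|g_{k+1}\|$. Inequality (10), applied at $i$, gives

$$\gamma^{-(i-k-1)}\le\beta\,(C_1+C_2\Delta_i^{p-2}).$$

If $p\ge2$ or $c_1=0$, the length is thus $\mathcal O(1+\log(L\sqrt n))$. If $p<2$ and $c_1>0$, then (8) gives $\mathcal O(\delta^{-p})$ merged iterations. Each has length $\mathcal O(1+\log(\Delta_{max}/\delta))$, for a total of $\mathcal O(\delta^{-2})=\mathcal O(T)$. The evaluation bound follows because each rejected step in a block costs one evaluation. ∎

## 7. Conclusions

When the criticality step does not enlarge the radius, the complexity bound of [7] follows from one telescoping inequality and an estimate at the last iteration. The only analytic input is (5)–(7), which is why the argument extends so directly to smoothing and to composite functions with affine models. The proof also identifies an iterate with small gradient by a test on the radius alone, which a derivative-free method can carry out.
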